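\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathcal{E}}
\def\N{\mathcal{N}}
\def\DD{\mathfrak{D}}
\def\Argmin{\mathop{\rm Arg\,min}}
\def\dist{{\rm dist}}
\def\Proj{{\rm Proj}}
\def\prox{{\rm prox}}
\def\vol{{\rm vol}}
\def\rb{{\rm rb}\,}
\def\ri{{\rm ri}\,}

\title{Sharp dimension of the exceptional set for a Dykstra-type projection algorithm on $C^{1,\alpha}$-cone reducible sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given closed convex sets $C_i$ and nonzero linear maps $A_i$, the Dykstra-type algorithm of Wang and Pong projects a point $\bar v\in\R^n$ onto $\bigcap_{i=1}^\ell A_i^{-1}C_i$. Their rate analysis makes three assumptions: the $C_i$ are $C^{1,\alpha}$-cone reducible, a relative interior condition holds, and $\bar v$ satisfies a genericity condition. We determine how many points the last assumption can exclude. Under the first two, we prove that the excluded points form a set of Hausdorff dimension at most $n-\frac{2\alpha}{1+\alpha}$. For every $\alpha\in(0,1)$ and $n\ge3$, we use a Weierstrass function to construct an instance attaining this bound. On a set of exactly this dimension, the exponent in its dual error bound falls from $\frac{\alpha}{1+\alpha}$ to at most $(\frac{\alpha}{1+\alpha})^2$, and the algorithm slows down accordingly. In the same instance, the primal rate $O(t^{-(1+\alpha)/(2-2\alpha)})$, which is valid under the three assumptions, is attained along a subsequence for almost every $\bar v$ in a nonempty open set. Thus this rate cannot be guaranteed outside a set of smaller dimension, and it cannot be improved by discarding a larger null set. For $n\ge4$, the same conclusions hold for the classical Dykstra algorithm with two sets.
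\end{abstract}

\noindent{\bf Key words.} Dykstra's projection algorithm, $C^{1,\alpha}$-cone reducibility, strict complementarity, Hausdorff dimension, lower bounds

\smallskip
\noindent{\bf MSC codes.} 90C25, 90C31, 52A20, 28A78

\section{Introduction}

The best approximation problem in multi-set split feasibility settings is
\begin{equation}\label{problem}
\min_{x\in\R^n}\ \frac12\|x-\bar v\|^2\quad{\rm s.t.}\quad x\in C:=\bigcap_{i=1}^\ell A_i^{-1}C_i ,
\end{equation}
where the sets $C_i\subseteq\R^{m_i}$ are closed and convex, the matrices $A_i\in\R^{m_i\times n}$ are nonzero, and $C\ne\emptyset$. We write $x^*$ for its solution. When all $A_i=I$, it can be solved by Dykstra's algorithm \cite{BD,Han}. That algorithm converges linearly for polyhedral sets \cite{DH}. For general sets, a primal rate $O(t^{-1/2})$ is known under dual attainment and some further conditions \cite{Pang}, and Park \cite{Park} recently characterized uniform contraction of the dual energy.

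Wang and Pong \cite{WP} extended the algorithm to general $A_i$ and obtained rates for a large class of nonpolyhedral sets. They assume that each $C_i$ is $C^{1,\alpha}$-cone reducible for some $\alpha\in(0,1]$, that $\bigcap_iA_i^{-1}\ri C_i\ne\emptyset$, and that
\begin{equation}\label{generic}
\bar v-x^*\in\ri\N_C(x^*).
\end{equation}
They then prove that the dual objective $d$ has Kurdyka--{\L}ojasiewicz (KL) exponent $1/(1+\alpha)$, and that the algorithm converges linearly if $\alpha=1$ and at a power rate if $\alpha<1$. Their Example~4.3 shows that the KL exponent is tight at one point $\bar v$. Their Example~5.1 gives one point at which both \eqref{generic} and linear convergence fail.

Condition \eqref{generic} is a strict complementarity condition. It involves the unknown $x^*$, so its usefulness depends on the smallness of the \emph{exceptional set} $\E$ of all $\bar v$ that violate it. Larman \cite{Larman} proved that the relative boundaries of the faces of a convex body have surface measure zero. Pataki and Tun\c{c}el \cite{PT} deduced that strict complementarity is generic in conic programming, and a theorem of Drusvyatskiy and Lewis \cite[Theorem~3.3]{DL}, applied to $\frac12\|\cdot\|^2+\delta_C$, shows that $\E$ is Lebesgue null. For semialgebraic data, $\E$ is semialgebraic and therefore has dimension at most $n-1$; see \cite{BDL} for much more in that setting. Hausdorff measures have also been used to study degeneracy for particular sets \cite{CST,WLP}. We know of no earlier nontrivial bound on the dimension of $\E$ for general $C^{1,\alpha}$-cone reducible sets.

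In this paper, we show that the exponent $\alpha$ controls the size of $\E$ as well as the rate, and we find the worst case of both. Assume cone reducibility and the relative interior condition. Our two main results are as follows.
\begin{itemize}
\item First, $\E$ has Hausdorff dimension at most
\[
n-\frac{2\alpha}{1+\alpha};
\]
see Theorem~\ref{thm-dim}. No transversality of the constraints is required. The proof covers the normal cones of $C$ by Macbeath regions \cite{Macbeath}, a device used by Ewald, Larman and Rogers \cite{ELR} to study boundaries of convex bodies. Some regularity is necessary: for an arbitrary closed convex set in $\R^3$, the dimension can be $3$ (Remark~\ref{rem-full}).

\item Second, for each $\alpha\in(0,1)$ and $n\ge3$, a single instance shows that this dimension and the rates valid outside $\E$ are both optimal; see Theorem~\ref{thm-main}. The feasible set is a lens with a circular edge, whose opening varies along the edge like a Weierstrass function. For $n\ge4$, the instance can be posed for the classical algorithm, with one convex set and one hyperplane.
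\end{itemize}

The table lists the exponents $\gamma$ of the rates $t^{-\gamma}$ for $\alpha\in(0,1)$. Here $x^t$ and $\bm y^t$ are the primal and dual iterates and $d^*=\inf d$.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|ccc}
 & $\|x^t-x^*\|$ & $d(\bm y^t)-d^*$ & $\dist(\bm y^t,\Argmin d)$\\ \hline
outside $\E$, from \cite[Theorem 5.3]{WP} & $\frac{\alpha^2}{2(1-\alpha)}$ & $\frac{\alpha}{1-\alpha}$ & $\frac{\alpha^2}{2(1-\alpha)}$\\
outside $\E$, optimal & $\frac{1+\alpha}{2(1-\alpha)}$ & $\frac{1+\alpha}{1-\alpha}$ & $\frac{\alpha}{1-\alpha}$\\
in our instance, on part of $\E$ & $\frac{(1+\alpha)^2}{2(1+2\alpha-\alpha^2)}$ & $\frac{(1+\alpha)^2}{1+2\alpha-\alpha^2}$ & $\frac{\alpha^2}{1+2\alpha-\alpha^2}$
\end{tabular}
\end{center}
As upper bounds, the entries of the second row follow routinely from the KL inequality of \cite{WP}. What is new is that they are attained on a set of positive measure, and that the third row occurs on a set of dimension $n-\frac{2\alpha}{1+\alpha}$. Our lower bounds hold for all large $t$ in the last two columns, and along a subsequence in the first.

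Section~\ref{sec2} fixes notation and recalls what we need from \cite{WP}. The dimension bound is proved in section~\ref{sec3}. We build the instance in section~\ref{sec4} and analyze the algorithm on it in section~\ref{sec5}.

\section{Notation and preliminaries}\label{sec2}

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its closed unit ball, and $\vol$ for Lebesgue measure. For a closed convex set $S$, the symbols $\ri S$, $\rb S$, $\delta_S$, $\sigma_S$ and $\Proj_S$ denote its relative interior, relative boundary, indicator function, support function and projector. Its normal and tangent cones at $x$ are $\N_S(x)$ and $T_S(x)=\N_S(x)^\circ$. The convex function
\begin{equation}\label{psi}
\psi_S(v):=\max_{x\in S}\left\{\langle v,x\rangle-\tfrac12\|x\|^2\right\}
\end{equation}
has the $1$-Lipschitz gradient $\Proj_S$. We write $a\lesssim b$ if $a\le cb$ for a positive constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Given $\alpha\in(0,1]$, we always put
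\[
p:=1+\alpha,\qquad q:=1+\frac1\alpha,\qquad \beta:=\frac2q=\frac{2\alpha}{1+\alpha}.
\]
Thus $1/p+1/q=1$ and $\beta\le\min\{1,2\alpha\}$.

Hausdorff dimension is denoted by $\dim_H$. It does not increase under locally Lipschitz maps, the dimension of a countable union is the supremum of the dimensions, and $\dim_H(S\times J)\ge\dim_HS+1$ for every nondegenerate interval $J$; see \cite{Mattila}.

\begin{definition}[{$C^{1,\alpha}$-cone reducibility \cite[Definition 4.1]{WP}}]\label{def-red}
A closed set $S$ is $C^{1,\alpha}$-cone reducible if near each $w\in S$ it coincides with $\Xi^{-1}(K)$, where $K$ is a closed convex pointed cone in a Euclidean space, $\Xi$ has an $\alpha$-H\"older derivative near $w$, $\Xi(w)=0$, and $D\Xi(w)$ is surjective.
\end{definition}

\begin{assumption}\label{ass}
In \eqref{problem}, each $C_i$ is $C^{1,\alpha}$-cone reducible with $\alpha\in(0,1]$, and $\bigcap_{i=1}^\ell A_i^{-1}\ri C_i\neq\emptyset$.
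\end{assumption}

This assumption does not involve $\bar v$. By an \emph{instance} we mean a choice of the $A_i$ and $C_i$, and we regard $\bar v$ as a variable. The fibers $\Proj_C^{-1}(x)=x+\N_C(x)$, $x\in C$, partition $\R^n$. Hence the set where \eqref{generic} fails is
\[
\E=\bigcup_{x\in C}\big(x+\rb\N_C(x)\big).
\]

Let $\bm A^T:=[A_1^T\ \cdots\ A_\ell^T]$ and $D:=C_1\times\cdots\times C_\ell$. The dual objective is
\[
d(\bm y):=\tfrac12\|\bm A^T\bm y-\bar v\|^2-\tfrac12\|\bar v\|^2+\sigma_D(\bm y).
\]
A point $\bm y^*$ minimizes $d$ if and only if $\bm y^*\in\N_D(\bm A(\bar v-\bm A^T\bm y^*))$, and then $x^*=\bar v-\bm A^T\bm y^*$.

The Dykstra-type algorithm of \cite{WP} starts from $x^0=\bar v$ and $\bm y^0=0$, with $\gamma_i:=\|A_i\|^2$. In iteration $t$ it sets $x_0^{t+1}=x^t$, computes
\begin{equation}\label{alg}
\begin{aligned}
y_i^{t+1}&=y_i^t+\gamma_i^{-1}\big[A_ix_{i-1}^{t+1}-\Proj_{C_i}(\gamma_iy_i^t+A_ix_{i-1}^{t+1})\big],\\
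x_i^{t+1}&=x_{i-1}^{t+1}-A_i^T(y_i^{t+1}-y_i^t)
\end{aligned}
\end{equation}
for $i=1,\dots,\ell$, and sets $x^{t+1}=x^{t+1}_\ell$ and $\bm y^{t+1}=(y_1^{t+1},\dots,y_\ell^{t+1})$. This is the classical algorithm when all $A_i=I$. We always have $x^t=\bar v-\bm A^T\bm y^t$. If $d$ has a minimizer, expanding the quadratic part of $d$ around it gives
\begin{equation}\label{primal-gap}
\tfrac12\|x^t-x^*\|^2\le d(\bm y^t)-d^*.
\end{equation}

The next theorem collects Propositions 3.2 and 3.3 and Theorems 3.4 and 4.7 of \cite{WP}. The second inequality in item (ii) comes from the inclusion displayed in the proof of Proposition~3.2(iv) there.

\begin{theorem}[Wang and Pong]\label{thm-WP}
Suppose that Assumption~\ref{ass} holds. Then:
\begin{enumerate}[{\rm(i)}]
\item $\Argmin d\ne\emptyset$, $d(\bm y^t)\to d^*$ and $\dist(\bm y^t,\Argmin d)\to0$.
\item $d(\bm y^t)-d(\bm y^{t+1})\gtrsim\|\bm y^{t+1}-\bm y^t\|^2\gtrsim\dist(0,\partial d(\bm y^{t+1}))^2$.
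\item If $\bar v\notin\E$, then, whenever $\dist(\bm y,\Argmin d)$ and $d(\bm y)-d^*$ are small enough,
\begin{equation}\label{growth}
\dist(\bm y,\Argmin d)\lesssim(d(\bm y)-d^*)^{1/q}
\end{equation}
and $(d(\bm y)-d^*)^{1/p}\lesssim\dist(0,\partial d(\bm y))$.
\end{enumerate}
\end{theorem}

It is noted in \cite[Remark 5.4]{WP} that the rate obtained there differs from the usual KL rate \cite{AB}. The usual rate does hold, whether or not $\{\bm y^t\}$ is bounded.

\begin{proposition}[Rates outside $\E$]\label{prop-upper}
Suppose that Assumption~\ref{ass} holds with $\alpha<1$ and that $\bar v\notin\E$. Then
\[
\dist(\bm y^t,\Argmin d)=O\big(t^{-\frac1{q-2}}\big),\quad d(\bm y^t)-d^*=O\big(t^{-\frac q{q-2}}\big),\quad \|x^t-x^*\|=O\big(t^{-\frac q{2(q-2)}}\big).
\]
\end{proposition}
\begin{proof}
Put $\Delta_t:=d(\bm y^t)-d^*$ and $\gamma:=q/(q-2)$, so that $2/p=1+1/\gamma$. By Theorem~\ref{thm-WP}, there are $c>0$ and $t_0\ge1$ with $\Delta_{t+1}+c\Delta_{t+1}^{1+1/\gamma}\le\Delta_t$ for $t\ge t_0$. For large $K$, the sequence $Kt^{-\gamma}$ satisfies the reverse inequality and exceeds $\Delta_t$ at $t_0$. Since $s\mapsto s+cs^{1+1/\gamma}$ is increasing, induction gives $\Delta_t\le Kt^{-\gamma}$ for $t\ge t_0$. Now apply \eqref{growth} and \eqref{primal-gap}.
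\end{proof}

We use the following terminology to state matching lower bounds.

\begin{definition}[Points of type $Q$]\label{def-type}
Fix an instance and let $Q>2$. A point $\bar v$ is of type $Q$ if the iterates \eqref{alg} satisfy
\begin{equation}\label{type-dual}
\dist(\bm y^t,\Argmin d)\asymp t^{-\frac1{Q-2}}\quad\text{and}\quad d(\bm y^t)-d^*\asymp t^{-\frac Q{Q-2}}\quad\text{for all large }t,
\end{equation}
and
\begin{equation}\label{type-primal}
0<\limsup_{t\to\infty}\ t^{\frac Q{2(Q-2)}}\|x^t-x^*\|<\infty.
\end{equation}
The constants may depend on $\bar v$.
\end{definition}
A larger type means slower convergence. Type $q$ means that all three bounds of Proposition~\ref{prop-upper} are attained.

\section{The size of the exceptional set}\label{sec3}

\subsection{Comparing normal cones}

Assumption~\ref{ass} provides no reduction of $C$ itself. We will use only the following consequence of reducibility, which does pass to $C$.

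\begin{lemma}\label{lem-normal}
Suppose that Assumption~\ref{ass} holds. Then for each $x\in C$ there exists $\kappa(x)>0$ such that
\begin{equation}\label{tangent}
\dist(x+h,C)\le\kappa(x)\|h\|^p\quad\text{for all }h\in T_C(x).
\end{equation}
Consequently, for all $x'\in C$ and $u\in\N_C(x')\cap B$,
\begin{equation}\label{normal}
\dist(u,\N_C(x))^q\le2(2\kappa(x))^{q-1}\langle u,x'-x\rangle .
\end{equation}
\end{lemma}
\begin{proof}
The product $D$ is $C^{1,\alpha}$-cone reducible. Let $\Xi$ and $K$ describe it near $w:=\bm Ax$. If $k\in T_D(w)$ is small, then $D\Xi(w)k\in K$ and $\|\Xi(w+k)-D\Xi(w)k\|\lesssim\|k\|^p$. The Lyusternik--Graves theorem \cite{DR} yields $w'$ with $\Xi(w')=D\Xi(w)k$ and $\|w'-w-k\|\lesssim\|k\|^p$. Then $w'\in D$, so $\dist(w+k,D)\lesssim\|k\|^p$.

The subspace ${\rm Range}\,\bm A$ meets $\ri D$, so the pair $\{{\rm Range}\,\bm A,D\}$ is boundedly linearly regular \cite[Corollary 3]{BBL}. Since $\bm AT_C(x)\subseteq T_D(w)$, we obtain for small $h\in T_C(x)$ that
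\[
\dist(x+h,C)\le\|\bm A^\dagger\|\,\dist(w+\bm Ah,D\cap{\rm Range}\,\bm A)\lesssim\dist(w+\bm Ah,D)\lesssim\|h\|^p,
\]
where $\bm A^\dagger$ is the pseudoinverse. For the remaining $h$, use $\dist(x+h,C)\le\|h\|$. This proves \eqref{tangent}.

To prove \eqref{normal}, we may assume that $a:=\dist(u,\N_C(x))>0$. By Moreau's decomposition, $\xi:=\Proj_{T_C(x)}(u)/a$ is a unit vector with $\langle u,\xi\rangle=a$. For $\tau>0$,
\[
\langle u,x'-x\rangle\overset{\rm(a)}\ge\langle u,\Proj_C(x+\tau\xi)-x\rangle\overset{\rm(b)}\ge\tau a-\kappa(x)\tau^p,
\]
where (a) holds because $u\in\N_C(x')$, and (b) uses \eqref{tangent}. Take $\tau=(a/(2\kappa(x)))^{q-1}$.
\end{proof}

\subsection{Covering the fibers}

We group the fibers of $\Proj_C$ using convex sets adapted to $\psi:=\psi_C$. For $\delta\in(0,1]$ and $v\in\R^n$, define
\[
U(v):=\{h\in B:\ \psi(v+h)+\psi(v-h)-2\psi(v)\le\delta^2\}.
\]
This set is compact, convex and symmetric. It contains $\delta B$ because $\nabla\psi$ is $1$-Lipschitz. The next lemma is a version for functions of the engulfing property of Macbeath regions \cite{ELR}.

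\begin{lemma}\label{lem-mac}
If $v+\frac1{18}U(v)$ meets $v'+\frac1{18}U(v')$, then
\[
U(v')\subseteq8U(v),\qquad v'-v\in\tfrac12U(v),\qquad\langle\Proj_C(v')-\Proj_C(v),v'-v\rangle\le\delta^2 .
\]
\end{lemma}
\begin{proof}
The function $b(h):=\psi(v+h)-\psi(v)-\langle\nabla\psi(v),h\rangle$ is convex and nonnegative, with $b(0)=0$. Hence $b(h)+b(-h)\le s\delta^2$ for $h\in sU(v)$ and $s\in[0,1]$. We first claim that
\begin{equation}\label{engulf}
\tfrac14U(v)\subseteq U(v+h)\subseteq2U(v)\quad\text{whenever }h\in\tfrac14U(v).
\end{equation}
A vector $k\in B$ lies in $U(v+h)$ exactly when $b(h+k)+b(h-k)-2b(h)\le\delta^2$. This holds for $k\in\frac14U(v)$, because then $h\pm k\in\frac12U(v)$. Conversely, if it holds, then writing $\pm k/2$ as the midpoint of $h\pm k$ and $-h$ gives
\[
b(k/2)+b(-k/2)\le\tfrac12\delta^2+b(h)+b(-h)\le\delta^2 .
\]
This proves \eqref{engulf}.

Let $w$ be a common point of the two sets in the statement. Applying \eqref{engulf} at $v'$ and at $v$ gives $U(v')\subseteq4U(w)\subseteq8U(v)$. Hence $h:=v'-v\in(\frac1{18}+\frac8{18})U(v)$. Finally, convexity gives $\langle\nabla b(h),h\rangle\le b(2h)-b(h)\le\delta^2$, which is the last assertion.
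\end{proof}

\begin{theorem}[Dimension of the exceptional set]\label{thm-dim}
Consider \eqref{problem} under Assumption~\ref{ass}. Then $\E$ is a union of bounded sets $\E_R$, $R=1,2,\dots$, each satisfying
\begin{equation}\label{volume}
\vol(\E_R+\delta B)=O(\delta^\beta)\quad\text{as }\delta\downarrow0 .
\end{equation}
In particular, $\E$ has $\sigma$-finite $(n-\beta)$-dimensional Hausdorff measure, and
\[
\dim_H\E\le n-\frac{2\alpha}{1+\alpha}.
\]
\end{theorem}
\begin{proof}
Write $N(x):=\N_C(x)$ and $L(x):={\rm span}\,N(x)$. By scaling a relative interior point of the cone $N(x)$, choose $c(x)$ such that
\begin{equation}\label{center}
c(x)+(B\cap L(x))\subseteq N(x).
\end{equation}
Put $v(x):=x+c(x)$. Since $\psi$ is affine on the fiber $x+N(x)$, we have
\begin{equation}\label{flat}
B\cap L(x)\subseteq U(v(x)).
\end{equation}
Let $X_R$ consist of the $x\in C$ for which $\|x\|$, $\|c(x)\|$ and $\kappa(x)$ are at most $R$, and let
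\[
\E_R:=\{x+u:\ x\in X_R,\ u\in\rb N(x),\ \|u\|\le R\}.
\]
These sets have union $\E$. Fix $R$, put $\epsilon:=2R\delta^\beta$, and take $\delta$ so small that $24R\epsilon<1$. Note that $2\delta\le\epsilon$.

Choose a maximal family of points $x_j\in X_R$ for which the sets $v_j+\frac1{18}U_j$ are pairwise disjoint, where $v_j:=v(x_j)$ and $U_j:=U(v_j)$. Write $N_j$, $L_j$ and $c_j$ for $N(x_j)$, $L(x_j)$ and $c(x_j)$. The disjoint sets lie in $(2R+1)B$ and contain balls of radius $\delta/18$. So the family is finite, and
\begin{equation}\label{sumvol}
\textstyle\sum_j\vol(U_j)\le18^n\vol((2R+1)B).
\end{equation}
Define the compact, possibly empty, sets
\[
G_j:=\{w\in v_j+18R\,U_j:\ \dist(w-x_j,\rb N_j)\le8R\epsilon\}.
\]
We show that they cover $\E_R+\delta B$, and then estimate their volumes.

{\bf Step 1: nearby fibers have nearby cones.} Let $x\in X_R$. By maximality and Lemma~\ref{lem-mac}, there is $j$ with
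\begin{equation}\label{attached}
U(v(x))\subseteq8U_j,\qquad v(x)-v_j\in\tfrac12U_j,
\end{equation}
and
\[
\|x-x_j\|^2+\langle c(x),x-x_j\rangle+\langle c_j,x_j-x\rangle=\langle x-x_j,v(x)-v_j\rangle\le\delta^2 .
\]
The three terms on the left are nonnegative, so each is at most $\delta^2$. If $u\in N(x)\cap B$, then $c(x)-u\in N(x)$ by \eqref{center}, and therefore $\langle u,x-x_j\rangle\le\langle c(x),x-x_j\rangle\le\delta^2$. By \eqref{normal}, $\dist(u,N_j)^q\le(2R)^q\delta^2=\epsilon^q$. The same argument applies with $x$ and $x_j$ interchanged. By homogeneity,
\begin{equation}\label{close}
\dist(u,N_j)\le\epsilon\|u\|\ \ \text{for }u\in N(x),\qquad\dist(u,N(x))\le\epsilon\|u\|\ \ \text{for }u\in N_j .
\end{equation}

{\bf Step 2: the sets $G_j$ cover $\E_R+\delta B$.} Keep $x$ and $j$, and let $u\in\rb N(x)$ with $\|u\|\le R$. There is a unit vector $\xi\in L(x)\cap N(x)^\circ$ with $\langle\xi,u\rangle=0$. Put $\xi':=\Proj_{L_j}(\xi)$ and $u':=\Proj_{N_j}(u)$. The vector $\xi$ is the difference of $c(x)+\xi$ and $c(x)$, both of which lie in $N(x)$. Hence \eqref{close} gives $\|\xi-\xi'\|\le(2R+1)\epsilon$, and so $\langle\xi,\xi'\rangle=1-\|\xi-\xi'\|^2\ge\frac12$. Also $\|u-u'\|\le R\epsilon$. If $u'+\tau\xi'\in N_j$ and $0\le\tau\le1$, then
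\[
\tfrac\tau2-R\epsilon\le\langle\xi,u'+\tau\xi'\rangle\le\dist(u'+\tau\xi',N(x))\le(R+1)\epsilon .
\]
Thus the ray $\{u'+\tau\xi':\tau\ge0\}\subseteq L_j$ leaves $N_j$ at some $\tau\le(4R+2)\epsilon$. The exit point belongs to $\rb N_j$, so $\dist(u,\rb N_j)\le(5R+2)\epsilon$.

Now let $w=x+u+h$ with $\|h\|\le\delta$. Since $\|x-x_j\|\le\delta$, we get $\dist(w-x_j,\rb N_j)\le(5R+3)\epsilon\le8R\epsilon$. Moreover, by \eqref{flat} and \eqref{attached},
\[
w-v_j=(v(x)-v_j)+(u-c(x))+h\in\big(\tfrac12+16R+1\big)U_j\subseteq18R\,U_j .
\]
Hence $w\in G_j$.

{\bf Step 3: each $G_j$ is thin.} Let $u_1,u_2\in\rb N_j$ and $s>0$. By \eqref{center}, $N_j$ contains the ball in $L_j$ with center $u_1+sc_j$ and radius $s$. Therefore $\|u_2-u_1-sc_j\|\ge s$. It follows that $G_j$ and $G_j+sc_j$ are disjoint when $s>16R\epsilon$.

Put $\tau:=24R\epsilon$. The translates $G_j+k\tau c_j$, $k=0,\dots,\lfloor1/\tau\rfloor$, are then pairwise disjoint. They lie in $v_j+19R\,U_j$, because $c_j\in RU_j$ by \eqref{flat}. Consequently,
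\[
\vol(G_j)\le\tau(19R)^n\vol(U_j).
\]
Summing over $j$ and using \eqref{sumvol} proves \eqref{volume}.

By \eqref{volume}, a subset of $\E_R$ whose points are more than $2\delta$ apart has $O(\delta^{\beta-n})$ elements. So $\E_R$ is covered by $O(\delta^{\beta-n})$ balls of radius $2\delta$, and its $(n-\beta)$-dimensional Hausdorff measure is finite.
\end{proof}

\begin{remark}\label{rem-general}
The proof applies to every closed convex set $C$ satisfying \eqref{tangent} at each of its points. The bound can be sharp for $\alpha<1$ only if $n\ge3$. Indeed, in the plane only countably many fibers are two-dimensional, so $\E$ lies in the union of the boundary of $C$ and countably many rays.
\end{remark}

\section{A convex body with a Weierstrass edge}\label{sec4}

From now on, $\alpha\in(0,1)$, so that $q>2$ and $\beta\in(0,1)$. The implied constants in this section depend only on $\alpha$.

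\subsection{Construction}

Let
\begin{equation}\label{weier}
W(s):=\sum_{k=0}^\infty2^{-\beta k}\cos(2^ks),\qquad g(s):=2+(1-2^{-\beta})W(s)\in[1,3].
\end{equation}
We also regard $g$ as a function on the unit circle $\mathbb S\subseteq\R^2$, through $e=(\cos s,\sin s)$.

\begin{lemma}\label{lem-weier}
The function $g$ is $\beta$-H\"older, and its graph has Hausdorff dimension $2-\beta$. Its oscillation on every interval of length $\rho\le1$ is $\gtrsim\rho^\beta$.
\end{lemma}
\begin{proof}
H\"older continuity is classical \cite{Hardy}. Shen \cite{Shen} proved that the graph of $\sum_k\lambda^k\cos(2\pi b^ks)$ has dimension $2+\log\lambda/\log b$ for every integer $b\ge2$ and every $\lambda\in(1/b,1)$. We apply this with $b=2$ and $\lambda=2^{-\beta}$.

The oscillation bound is also standard, and we include the short argument. Take a Schwartz function $\phi$ whose transform $\xi\mapsto\int\phi(u)\exp(i\xi u)\,du$ is supported in $(\frac12,2)$ and equals $1$ at $\xi=1$. For every $s$ and every integer $k\ge0$,
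\[
\left|\int[W(s+2^{-k}u)-W(s)]\phi(u)\,du\right|=\tfrac12\,2^{-\beta k}.
\]
By H\"older continuity, there is $K\ge1$, independent of $s$ and $k$, such that the region $|u|>K$ contributes at most $\frac142^{-\beta k}$. So $W$ oscillates by at least $2^{-\beta k}/(4\|\phi\|_{L^1})$ on $[s-K2^{-k},s+K2^{-k}]$. Choose $k$ with $2K2^{-k}\le\rho<4K2^{-k}$.
\end{proof}

For $e\in\mathbb S$ and $a\in\R^2$, put $l_e(a):=g(e)(\langle e,a\rangle-1)$. We next construct a convex function that vanishes on $\mathbb S$ and has normal derivative $g$ there. The use of a convex envelope for this purpose follows Azagra, Le Gruyer and Mudarra \cite{ALM}; see also \cite{KK}. The identity $\beta q=2$ is what allows the curvature of the circle to absorb the oscillation of $g$.

\begin{lemma}\label{lem-f}
There exist $M\ge1$ and a convex function $f:\R^2\to\R$ with $\alpha$-H\"older gradient such that
\begin{equation}\label{sandwich}
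l_e(a)+\tfrac14|1-\langle e,a\rangle|^p\le f(a)\le l_e(a)+M\|a-e\|^p\quad\text{for all }e\in\mathbb S,\ a\in\R^2 .
\end{equation}
\end{lemma}
\begin{proof}
Denote the left side of \eqref{sandwich} by $m_e(a)$. The functions $m_e$ are convex, and their gradients are $\alpha$-H\"older uniformly in $e$. Let $e,e'\in\mathbb S$ and $\rho:=\|e-e'\|$, so that $1-\langle e,e'\rangle=\rho^2/2\le2$. Then
\[
m_{e'}(e)\le-\rho^2/4,\qquad\|\nabla m_{e'}(e)-g(e)e\|\lesssim\rho^\beta+\rho+\rho^{2\alpha}\lesssim\rho^\beta .
\]
Since $l_e(a)=\langle g(e)e,a-e\rangle$, there are constants $c$ and $M\ge1$ with
\[
m_{e'}(a)\le l_e(a)-\tfrac14\rho^2+c\rho^\beta\|a-e\|+c\|a-e\|^p\le l_e(a)+M\|a-e\|^p .
\]
The last step uses Young's inequality and $\beta q=2$. Let $f$ be the convex envelope of
\[
\bar f(a):=\inf_{e\in\mathbb S}\{l_e(a)+M\|a-e\|^p\}.
\]
Each $m_{e'}$ is a convex minorant of $\bar f$, so \eqref{sandwich} holds.

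Since $p\le2$, we have $\|a+h\|^p+\|a-h\|^p\le2(\|a\|^2+\|h\|^2)^{p/2}\le2\|a\|^p+2\|h\|^p$. Therefore
\[
\bar f(a+h)+\bar f(a-h)-2\bar f(a)\le2M\|h\|^p .
\]
The same inequality holds for $f$: in any convex combination representing $a$, translate all the points by $\pm h$. As $f$ is convex, it follows that $f$ is differentiable and $0\le f(a+h)-f(a)-\langle\nabla f(a),h\rangle\le2M\|h\|^p$. Finally,
\[
\langle\nabla f(a')-\nabla f(a),h\rangle\le f(a'+h)-f(a)-\langle\nabla f(a),a'+h-a\rangle\le2M\|a'+h-a\|^p .
\]
Maximizing over $\|h\|=\|a'-a\|$ shows that $\nabla f$ is $\alpha$-H\"older.
\end{proof}

By \eqref{sandwich}, $f(e)=0$ and $\nabla f(e)=g(e)e$ for $e\in\mathbb S$. By convexity, $f$ is negative inside the unit circle and positive outside it. Define a norm on $\R^2$ and its dual norm by
\[
\nu(z):=\|(z_1+z_2,z_2)\|_p,\qquad\nu^*(\zeta)=\|(\zeta_1,\zeta_2-\zeta_1)\|_q ,
\]
and let
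\[
\DD:=\{(a,z)\in\R^2\times\R^2:\ f(a)+\nu(z)\le0\}.
\]
We will intersect $\DD$ with the hyperplane $z_2=0$, which gives the lens $\{(a,z_1):|z_1|\le-f(a)\}$. At each point of the edge $\mathbb S\times\{0\}$, this is a $p$-cone analogue of the cone and plane in \cite[Example~5.1]{WP}. The shear in $\nu$ keeps the prescribed start $\bm y^0=0$ from leading directly to a dual solution.

\begin{lemma}\label{lem-red}
The set $\DD$ is compact, convex and $C^{1,\alpha}$-cone reducible, and $0\in{\rm int}\,\DD$.
\end{lemma}
\begin{proof}
Only reducibility needs checking. At interior points, take $\Xi$ with values in the zero space. At a boundary point with $z\ne0$, take $\Xi(a,z)=f(a)+\nu(z)$ and $K=(-\infty,0]$. The gradient of $\nu$ is nonzero and locally $\alpha$-H\"older away from the origin.

The remaining boundary points are $(e,0)$ with $e\in\mathbb S$. There, take
\[
\Xi(a,z)=(z_1+z_2,\,z_2,\,-f(a)),\qquad K=\{(u,r)\in\R^2\times\R:\|u\|_p\le r\}.
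\]
The derivative $D\Xi(e,0)$ is surjective because $\nabla f(e)\neq0$.
\end{proof}

\subsection{Projections near the edge}

Let $\Omega:=\{\bar a\in\R^2:2<\|\bar a\|<3\}$. For $\bar a\in\Omega$, write
\[
e=e(\bar a):=\frac{\bar a}{\|\bar a\|},\qquad\Lambda=\Lambda(\bar a):=\frac{\|\bar a\|-1}{g(e)}\in\big(\tfrac13,2\big).
\]
A direct calculation gives $\langle\bar a,a\rangle-\frac12\|a\|^2-\|\bar a\|+\frac12=\Lambda l_e(a)-\frac12\|a-e\|^2$. For $\zeta\in\R^2$ and $\mu>0$, we can therefore define
\begin{align*}
\Phi(\bar a,\zeta)&:=\psi_\DD(\bar a,\zeta)-\|\bar a\|+\tfrac12=\max_{(a,z)\in\DD}\big\{\Lambda l_e(a)+\langle\zeta,z\rangle-\tfrac12\|a-e\|^2-\tfrac12\|z\|^2\big\},\\
\Psi(\bar a,\mu)&:=\big(\tfrac12\|\cdot\|^2+\mu f\big)^*(\bar a)-\|\bar a\|+\tfrac12=\max_{a\in\R^2}\big\{\Lambda l_e(a)-\mu f(a)-\tfrac12\|a-e\|^2\big\},
\end{align*}
where $*$ denotes the convex conjugate. The maximizers are $\Proj_\DD(\bar a,\zeta)$ and $\prox_{\mu f}(\bar a)$. Both objectives are $1$-strongly concave, and they vanish at $(e,0)$ and at $e$, respectively. Hence
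\begin{equation}\label{strong}
\|\Proj_\DD(\bar a,\zeta)-(e,0)\|^2\le2\Phi(\bar a,\zeta),\qquad\|\prox_{\mu f}(\bar a)-e\|^2\le2\Psi(\bar a,\mu).
\end{equation}
Moreover,
\begin{equation}\label{gradPsi}
\nabla_{\bar a}\Psi(\bar a,\mu)=\prox_{\mu f}(\bar a)-e(\bar a),
\end{equation}
which is $2$-Lipschitz in $\bar a\in\Omega$.

\begin{lemma}\label{lem-value}
Let $\bar a\in\Omega$ and $\zeta\in\R^2$. Put $\mu:=\nu^*(\zeta)$ and $\epsilon:=\mu-\Lambda(\bar a)$. If $0\le\epsilon\le2$, then
\[
\epsilon^q\lesssim\Phi(\bar a,\zeta)\le\Psi(\bar a,\mu)\lesssim\epsilon^q .
\]
\end{lemma}
\begin{proof}
On $\DD$ we have $\langle\zeta,z\rangle\le\mu\nu(z)\le-\mu f(a)$, which gives the middle inequality. With $\tau:=1-\langle e,a\rangle$, the lower bound in \eqref{sandwich} gives
\[
\Lambda l_e(a)-\mu f(a)\le\epsilon g(e)\tau-\tfrac\mu4|\tau|^p\le3\epsilon|\tau|-\tfrac1{12}|\tau|^p\lesssim\epsilon^q .
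\]
This proves the last inequality.

For the first, let $\tau\ge0$ satisfy $M\tau^\alpha\le1$. Put $a:=(1-\tau)e$ and $r:=g(e)\tau-M\tau^p\in[0,3\tau]$. Choose $z$ with $\nu(z)=r$ and $\langle\zeta,z\rangle=\mu r$. Then $(a,z)\in\DD$ by the upper bound in \eqref{sandwich}. Since $\mu\le4$ and $\tau^2\le\tau^p$, there is a constant $K\ge M$ such that
\[
\Phi(\bar a,\zeta)\ge\epsilon g(e)\tau-\mu M\tau^p-\tfrac12\tau^2-\tfrac12\|z\|^2\ge\epsilon\tau-K\tau^p .
\]
The choice $\tau=(\epsilon/(2K))^{1/\alpha}$ is admissible and gives $\Phi(\bar a,\zeta)\gtrsim\epsilon^q$.
\end{proof}

By \eqref{strong} and Lemma~\ref{lem-value}, $\|\prox_{\mu f}(\bar a)-e\|\lesssim(\mu-\Lambda)^{q/2}$ as $\mu\downarrow\Lambda$. We now show that the oscillation of $g$ makes this bound sharp at most points. This will give the primal lower bounds. Let
\[
Z:=\big\{\bar a\in\Omega:\ \|\prox_{\mu f}(\bar a)-e(\bar a)\|=o\big((\mu-\Lambda(\bar a))^{q/2}\big)\text{ as }\mu\downarrow\Lambda(\bar a)\big\}.
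\]

\begin{lemma}\label{lem-porous}
There exists $\eta>0$ such that $\dim_HZ\le2-\eta$ and
\[
\dim_H\{(\bar a,\Lambda(\bar a)):\bar a\in Z\}\le3-\beta-\eta .
\]
\end{lemma}
\begin{proof}
Let $J\subseteq\Omega$ be a closed square of side $\rho$; necessarily $\rho<1$. It contains an arc of angle $\rho/3$ of a circle centered at the origin. By Lemma~\ref{lem-weier},
\begin{equation}\label{osc}
\max_J\Lambda-\min_J\Lambda\asymp\rho^\beta .
\end{equation}
Put $\mu:=\max_J\Lambda$. By Lemma~\ref{lem-value}, $\Psi(\cdot,\mu)$ vanishes at a point of $J$ where $\Lambda$ is largest, and is $\gtrsim\rho^{\beta q}=\rho^2$ at a point where $\Lambda$ is smallest. By the mean value theorem, its gradient has norm $\gtrsim\rho$ somewhere in $J$.

This gradient is given by \eqref{gradPsi} and is $2$-Lipschitz. So there is an integer $N\ge2$, independent of $J$, with the following property: among the $N^2$ equal closed subsquares of $J$, there is one, say $J'$, on which $\|\prox_{\mu f}(\bar a)-e(\bar a)\|\gtrsim\rho$. For $\bar a\in J'$ we have $\mu\ne\Lambda(\bar a)$, by \eqref{strong} and Lemma~\ref{lem-value}. Using \eqref{osc}, we find a constant $c>0$, independent of $J$, such that
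\begin{equation}\label{hole}
0<\mu-\Lambda(\bar a)\lesssim\rho^\beta,\qquad\|\prox_{\mu f}(\bar a)-e(\bar a)\|\ge c(\mu-\Lambda(\bar a))^{q/2}\qquad\text{for all }\bar a\in J'.
\end{equation}

Let $Z_k$ be the set of $\bar a\in\Omega$ for which the last inequality in \eqref{hole} fails for every $\mu\in(\Lambda(\bar a),\Lambda(\bar a)+1/k]$. Then $Z\subseteq\bigcup_kZ_k$. If $\rho$ is small enough in terms of $k$, then $J'$ misses $Z_k$. Repeating the argument in the remaining subsquares, we cover $Z_k\cap J$ by $(N^2-1)^i$ squares of side $N^{-i}\rho$, for every $i$. By \eqref{osc}, the graph of $\Lambda$ over each of these squares is covered by $O(N^{i(1-\beta)})$ cubes of the same side, for fixed $\rho$.

Both asserted bounds follow for $Z_k\cap J$, with $\eta:=2-\log_N(N^2-1)$. Since $\eta$ depends on neither $k$ nor $J$, we conclude by taking countable unions.
\end{proof}

\section{Lower bounds on the convergence rate}\label{sec5}

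We first consider the instance
\begin{equation}\label{instance}
n=3,\qquad\ell=1,\qquad C_1=\DD,\qquad A_1x=Ax:=(x,0)\in\R^4 .
\end{equation}
It satisfies Assumption~\ref{ass} by Lemma~\ref{lem-red}. We take $\bar v=(\bar a,\lambda)$ in the open set $\mathcal O$ or on the surface $\Sigma$, where
\[
\mathcal O:=\{(\bar a,\lambda):\bar a\in\Omega,\ 2^{-1/q}\Lambda(\bar a)<\lambda<\Lambda(\bar a)\},\qquad\Sigma:=\{(\bar a,\Lambda(\bar a)):\bar a\in\Omega\}.
\]
On this instance the algorithm reduces to a scalar recursion. Scalar recursions are also used to obtain exact rates in \cite[Example 5.1]{WP} and, for alternating projections, in \cite{OSW}.

\begin{proposition}[Exact rates]\label{prop-exact}
Consider the instance \eqref{instance} and let $\bar v=(\bar a,\lambda)\in\mathcal O\cup\Sigma$. Put $Q:=q$ if $\bar v\in\mathcal O$ and $Q:=q^2$ if $\bar v\in\Sigma$. Then $x^*=(e(\bar a),0)$ and \eqref{type-dual} holds. If $\bar a\notin Z$, then \eqref{type-primal} holds as well.
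\end{proposition}
\begin{proof}
In this proof, the constants may depend on $\bar v$. Let $\omega_t$ be the fourth coordinate of $\bm y^t$. Since $\gamma_1=1$ and $x^t=\bar v-A^T\bm y^t$, we have $\bm y^t+Ax^t=(\bar v,\omega_t)$. Thus \eqref{alg} becomes
\begin{equation}\label{reduced}
\bm y^{t+1}=(\bar v,\omega_t)-\Proj_\DD(\bar v,\omega_t),\qquad x^{t+1}=A^T\Proj_\DD(\bar v,\omega_t).
\end{equation}
Here $\omega_0=0$, but we will use only that $\omega_0\le0$.

Put $b:=(\Lambda^q-\lambda^q)^{1/q}\in[0,\lambda)$ and $\omega^*:=\lambda-b>0$. For $s\in\R$, define
\[
w(s):=(\bar v,\omega^*-s),\qquad\pi(s)=(a(s),z(s)):=\Proj_\DD(w(s)),\qquad\chi(s):=\Phi(w(s)).
\]
The function $\chi$ is convex and nonnegative, and $\chi'(s)=-z_2(s)$ is $1$-Lipschitz. By \eqref{reduced}, the numbers $s_t:=\omega^*-\omega_t$ satisfy
\[
s_{t+1}=s_t-\chi'(s_t),\qquad s_0>0 .
\]

{\bf Step 1: the scalar recursion.} Note that $b>0$ on $\mathcal O$ and $b=0$ on $\Sigma$. In both cases, for small $s\ge0$,
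\[
\epsilon(s):=\nu^*(\lambda,\omega^*-s)-\Lambda=(\lambda^q+(b+s)^q)^{1/q}-(\lambda^q+b^q)^{1/q}\asymp s^{Q/q}.
\]
Lemma~\ref{lem-value} gives $\chi(s)\asymp s^Q$. By convexity, $\chi(s)/s\le\chi'(s)\le\chi(2s)/s$. Hence $\chi'(s)\asymp s^{Q-1}$ for small $s>0$, and $\chi'>0$ on $(0,\infty)$.

The map $s\mapsto s-\chi'(s)$ is nondecreasing, and it is positive for small $s>0$ because $Q>2$. So it is positive for all $s>0$. It follows that $s_t>0$ for all $t$, that $s_t\downarrow0$, and that $s_t-s_{t+1}\asymp s_t^{Q-1}$. Thus $s_{t+1}/s_t\to1$ and $s_{t+1}^{2-Q}-s_t^{2-Q}\asymp1$. Summing gives
\begin{equation}\label{st}
s_t\asymp t^{-1/(Q-2)} .
\end{equation}

{\bf Step 2: the dual errors.} Let $\bm y(s):=w(s)-\pi(s)\in\N_\DD(\pi(s))$, so that $\bm y^{t+1}=\bm y(s_t)$. Since $\chi(0)=0$, \eqref{strong} gives $\pi(0)=(e,0,0)=A(\bar v-A^T\bm y(0))$. Hence $\bm y(0)\in\Argmin d$ and $x^*=(e,0)$.

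If $\bm y\in\Argmin d$ has fourth coordinate $\omega$, then $\Proj_\DD(\bar v,\omega)=\Proj_\DD(Ax^*+\bm y)=Ax^*$. Therefore $\chi'(\omega^*-\omega)=0$, which forces $\omega\ge\omega^*$. Since $I-\Proj_\DD$ is nonexpansive, we obtain
\[
s_{t+1}\le\dist(\bm y^{t+1},\Argmin d)\le\|\bm y(s_t)-\bm y(0)\|\le s_t .
\]
Next, $\sigma_\DD(\bm y(s))=\langle w(s)-\pi(s),\pi(s)\rangle$ and $\bar v-A^T\bm y(s)=A^T\pi(s)$. Substituting these into $d$ gives $d(\bm y(s))=\psi_\DD(w(s))-\frac12z_2(s)^2-\frac12\|\bar v\|^2$. Hence, for large $t$,
\[
d(\bm y^{t+1})-d^*=\chi(s_t)-\tfrac12\chi'(s_t)^2\asymp s_t^Q,
\]
because $2(Q-1)>Q$. The last two displays and \eqref{st} prove \eqref{type-dual}.

{\bf Step 3: the primal error.} The upper bound in \eqref{type-primal} follows from \eqref{primal-gap}. For the lower bound, let $\bar a\notin Z$ and $s>0$. The constraint defining $\DD$ satisfies Slater's condition. So the projection $\pi(s)$ has a multiplier $\mu(s)\ge0$ with
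\[
\bar a-a(s)=\mu(s)\nabla f(a(s)),\qquad(\lambda,\omega^*-s)-z(s)\in\mu(s)\,\partial\nu(z(s)).
\]
The first relation says that $a(s)=\prox_{\mu(s)f}(\bar a)$. Since $z_2(s)=-\chi'(s)\ne0$, the second gives $\mu(s)=\nu^*((\lambda,\omega^*-s)-z(s))$. In particular, $\mu$ is continuous. By \eqref{strong} and Lemma~\ref{lem-value}, $\|z(s)\|\lesssim\epsilon(s)^{q/2}=o(\epsilon(s))$. Therefore $\mu(s)-\Lambda\asymp\epsilon(s)\asymp s^{Q/q}$ for small $s>0$.

By the definition of $Z$ and the intermediate value theorem, there are positive numbers $r_k\to0$ with
\[
\|a(r_k)-e\|\gtrsim(\mu(r_k)-\Lambda)^{q/2}\asymp r_k^{Q/2}.
\]
For large $k$, choose $t=t_k$ with $s_{t+1}<r_k\le s_t$. Then $t_k\to\infty$, $r_k\asymp s_t$, and
\[
\|a(s_t)-a(r_k)\|\le s_t-s_{t+1}\asymp s_t^{Q-1}=o(s_t^{Q/2}).
\]
Thus $\|x^{t+1}-x^*\|\ge\|a(s_t)-e\|\gtrsim s_t^{Q/2}$ along $t=t_k$. Together with \eqref{st}, this proves \eqref{type-primal}.
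\end{proof}

\begin{theorem}[Sharpness of the dimension and of the rates]\label{thm-main}
Let $\alpha\in(0,1)$ and $n\ge3$. There is an instance of \eqref{problem} with $\ell=1$ that satisfies Assumption~\ref{ass} and has the following properties.
\begin{enumerate}[{\rm(i)}]
\item There is a nonempty open set, disjoint from $\E$, almost all of whose points are of type $q$.
\item The points of type $q^2$ lie in $\E$, and
\[
\dim_H\{\bar v:\ \bar v\text{ is of type }q^2\}=\dim_H\E=n-\frac{2\alpha}{1+\alpha}.
\]
At each of these points, \eqref{growth} fails with any exponent larger than $1/q^2$ in place of $1/q$.
\end{enumerate}
If $n\ge4$, there is also such an instance with $\ell=2$, $A_1=A_2=I$, and $C_2$ a hyperplane.
\end{theorem}
\begin{proof}
In any instance satisfying Assumption~\ref{ass}, a point satisfying \eqref{type-dual} with $Q=q^2$ lies in $\E$, by Proposition~\ref{prop-upper}. At such a point, $\dist(\bm y^t,\Argmin d)\asymp(d(\bm y^t)-d^*)^{1/q^2}$ and both sides tend to zero. This gives the assertion about \eqref{growth}. In view of Theorem~\ref{thm-dim}, it remains to prove (i) and to find a set of dimension at least $n-\beta$ consisting of points of type $q^2$.

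{\bf Case 1: $n=3$.} Use \eqref{instance}. Let $\bar v=(\bar a,\lambda)\in\mathcal O$ and $e=e(\bar a)$. Since $\mathbb S\times\{0\}\subseteq C$, the fiber of $x^*=(e,0)$ lies in the plane $\R e\times\R$. By Proposition~\ref{prop-exact}, it contains a neighborhood of $\bar v$ in this plane. Hence $\mathcal O\cap\E=\emptyset$. By Lemma~\ref{lem-porous}, $Z\times\R$ is a null set, so (i) follows from Proposition~\ref{prop-exact}.

The surface $\Sigma$ is the image of $\{(s,g(s)):s\in\R\}\times(2,3)$ under the map
\[
(s,\gamma,r)\mapsto\big(r\cos s,\ r\sin s,\ (r-1)/\gamma\big),
\]
which is a local diffeomorphism on $\R\times(0,\infty)\times(2,3)$. By Lemma~\ref{lem-weier}, $\dim_H\Sigma\ge3-\beta$. By Lemma~\ref{lem-porous}, the part of $\Sigma$ over $Z$ has dimension less than $3-\beta$. The rest of $\Sigma$ therefore has dimension at least $3-\beta$, and it consists of points of type $q^2$ by Proposition~\ref{prop-exact}.

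{\bf Case 2: the classical algorithm with $n=4$.} Take $C_1=\DD$, $C_2=\R^3\times\{0\}$ and $A_1=A_2=I$. Assumption~\ref{ass} holds, and the exceptional set is the product of that of Case~1 with $\R$. Let the point to be projected be $(\bar v,\bar\omega)$, with $\bar v\in\mathcal O\cup\Sigma$ and $\bar\omega<0$. Since $y_2^t\in C_2^\perp$, we can write $y_2^t=(0,\bar\omega-\omega_t)$, where $\omega_0=\bar\omega$. Then $y_1^t+x^t=(\bar v,\omega_t)$, and \eqref{alg} gives
\[
y_1^{t+1}=(\bar v,\omega_t)-\Proj_\DD(\bar v,\omega_t),\qquad x^{t+1}=AA^T\Proj_\DD(\bar v,\omega_t),\qquad\omega_{t+1}=(y_1^{t+1})_4 .
\]
This is the recursion \eqref{reduced} with $\omega_0<0$.

For fixed $y_1$, the new dual objective has the unique minimizer $y_2=(0,\bar\omega-(y_1)_4)$. Its value there equals the dual objective of \eqref{instance} at $y_1$, up to a constant. All dual solutions, and all iterates with $t\ge1$, have this form. So the dual gaps and the primal errors equal those of \eqref{reduced}, and the distances to the dual solution sets agree within a factor $\sqrt2$. The sets found in Case~1, multiplied by $(-\infty,0)$, thus have the required properties.

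{\bf Case 3: larger $n$.} Starting from Case~1 or Case~2, replace each $C_i$ by $C_i\times\R^k$ and each $A_i$ by ${\rm diag}(A_i,I)$. In the new coordinates, $x^t$ is constant, and the dual iterates and dual solutions vanish. So all the sets above are simply multiplied by $\R^k$.
\end{proof}

For example, let $\alpha=3/4$. The bounds of \cite[Theorem 5.3]{WP} on the primal error, the dual gap and the dual distance are $t^{-9/8}$, $t^{-3}$ and $t^{-9/8}$. The optimal bounds outside $\E$ are $t^{-7/2}$, $t^{-7}$ and $t^{-3}$. On a set of dimension $n-\frac67$, our instance has the rates $t^{-49/62}$, $t^{-49/31}$ and $t^{-9/31}$, so even the bounds of \cite{WP} all fail there.

At the other end of the range, the primal exponent $\frac{1+\alpha}{2(1-\alpha)}$ tends to $\frac12$ as $\alpha\downarrow0$. Hence the relative interior condition alone cannot guarantee a primal rate $O(t^{-\gamma})$ with $\gamma>\frac12$, even for almost every $\bar v$ and for two sets in $\R^4$.

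\begin{remark}[The case $\alpha=1$]
Here Theorem~\ref{thm-dim} and \cite[Theorem 5.3]{WP} give linear convergence, under Assumption~\ref{ass}, outside a set of dimension at most $n-1$. This is also sharp for $n\ge3$. Take $\alpha=1$ and $g\equiv1$ in the construction. Lemmas~\ref{lem-f}--\ref{lem-value} remain valid, since they use only the H\"older continuity and the range of $g$. Steps 1 and 2 in the proof of Proposition~\ref{prop-exact} apply on $\Sigma$ with $Q=4$. They give $\dist(\bm y^t,\Argmin d)\asymp t^{-1/2}$ on a hypersurface.
\end{remark}

\begin{remark}[Linear objectives]
The linear objectives that have a degenerate maximizer over $C$ form the set $\bigcup_{x\in C}\rb\N_C(x)$ studied in \cite{DL}. This set is the image of $\E$ under the nonexpansive map $I-\Proj_C$. Under Assumption~\ref{ass}, its dimension is therefore at most $n-\beta$. Equality holds for \eqref{instance} and its products with $\R^k$ constrained by $C_1\times\{0\}$ in place of $C_1\times\R^k$. Indeed, the image of $\Sigma$ is $\{(re,r/g(e)):e\in\mathbb S,\ 1<r<2\}$, which has dimension $3-\beta$ by the argument in Case~1, and each added coordinate multiplies the normal cones by $\R$.
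\end{remark}

\begin{remark}[Arbitrary convex sets]\label{rem-full}
Without a regularity assumption, the null set $\E$ can have full dimension. Choose a continuous $g:\mathbb S\to[1,3]$ whose graph has dimension $2$. For instance, on consecutive arcs shrinking to a point, join affine copies of one period of \eqref{weier} whose exponents and amplitudes tend to zero. Let $f_0:=\max_{e\in\mathbb S}l_e$ and
\[
C:=\{(a,z)\in\R^2\times\R:\ f_0(a)+|z|\le0\}.
\]
At $a=e\in\mathbb S$, only $l_e$ attains the maximum, so $\partial f_0(e)=\{g(e)e\}$. Since $f_0(0)<0$, the cone $\N_C(e,0)$ is generated by $(g(e)e,\pm1)$. Thus $\E$ contains the surface $\Sigma$ formed with this $g$, and $\dim_H\E=3$.
\end{remark}

\end{document}
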